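# Incentive Design for Agents That Learn from Experience

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal with a fixed total budget wants an adaptive agent, whose beliefs are private, to select a target action as often as possible in $R$ rounds. Chen et al. (2011) showed that no policy has a bounded competitive ratio, and asked for tractable algorithms when a model of the agent is known. We determine the best possible guarantee, up to a constant factor, for agents that value the target by the average of i.i.d. rewards, possibly plus a standard exploration bonus. The values of the other actions may evolve arbitrarily, provided they are independent of these rewards.

For such agents no model is needed. A policy built on paying in proportion to $1/k$ for the $k$-th selection is $O(\log R)$-competitive in expectation against a principal who knows all future values, for every reward distribution. Knowing the model does not improve this worst-case ratio. Even the best policy that has only the model is PSPACE-hard to approximate within $(\ln R)/4$, with a constant target and Markov rivals. If the target too may follow an arbitrary Markov chain, it is PSPACE-hard to approximate within $R^{1-\epsilon}$. The upper bound rests on a distribution-free first-passage inequality for random walks.

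**Keywords:** principal-agent problem, environment design, competitive analysis, random walks

## 1. INTRODUCTION

A transit agency wants a commuter to take the train. A new grocer wants a shopper to keep coming back. Each has a limited sum to spend on discounts, and faces a person who forms an opinion by trying things. Neither can see that opinion. A generous discount wastes money, while a small one may send the person to a rival, where one good experience ends the campaign.

Chen, Kung, Parkes, Procaccia and Zhang [1] formalized this problem. With a budget that renews in every round, they found an optimal policy that needs no knowledge of the agent. With a single budget for all rounds, they proved that the competitive ratio is unbounded. They concluded that progress would require knowing or learning about the agent, and solved a two-round example in which the agent averages uniform rewards. They left open the design of tractable policies for a known model with private beliefs.

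We address this question for the learners that they use as examples, whose value is an empirical average, with or without an exploration bonus. For these learners, a fixed schedule of payments has the best possible worst-case ratio, up to a constant factor.

**Our results.** Call an agent *averaging* if its value for the target is the mean of $k$ i.i.d. rewards plus a deterministic term $d_k$, where $kd_k$ is concave. We require only that the other actions' values be independent of these rewards.

Our main result is an $O(\log R)$-competitive randomized policy for averaging agents (Theorem 1). The benchmark knows every value that the agent will ever hold. The policy knows only the budget and the horizon, and the constant does not depend on the reward distribution, the bonus, or the number of actions. With $\alpha$ times the benchmark's budget, where $1\le\alpha\le H_R=\sum_{k\le R}1/k$, the ratio is $O(H_R/\alpha)$.

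We then show that a model of the agent cannot improve this guarantee. The tradeoff $H_R/\alpha$ is optimal even on a known instance with two actions and uniform rewards (Theorem 2). One might instead ask only to approximate the best policy that has the model. A factor of $(\ln R)/4$ is then PSPACE-hard, even with a constant target and two Markov rivals. For an arbitrary Markov target, a factor of $R^{1-\epsilon}$ is PSPACE-hard (Theorem 3). So the general problem of [1] is intractable, and its restriction to averaging agents has approximation threshold $\Theta(\log R)$.

**Related work.** The model and the threshold argument of Lemma 1 are from [1]. Reddi and Brunskill [13] give planning algorithms for hidden preferences that do not change. Savas et al. [14] prove PSPACE-hardness of exact incentive design for an agent of unknown type in a Markov decision process. Our reduction borrows the hidden clause of Papadimitriou and Tsitsiklis [12]; see also [11] for inapproximability in general partially observable processes.

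Frazier et al. [5] pay myopic agents to explore, with beliefs that the principal can see. Work on principal-agent bandits [2, 10, 15] treats hidden rewards, but bounds additive regret and has no hard budget. Such bounds do not give a ratio against a principal who can exploit the agent's temporary mistakes.

Closest to our policy is the work of Feng et al. [4]. There an arm can falsify its rewards, and against UCB it does best to add its whole budget to the first one (see also [8] on reward attacks). Our principal cannot alter the agent's memory, but a payment of $b/k$ imitates such a lump sum $b$. The main task is to compare this imitation with arbitrary clairvoyant payments. The comparison is suggested by a formula of Kac [9] and Spitzer [17], which we discuss in Section 3.2.

## 2. THE BASIC MODEL

There are $n\ge2$ actions: a target $g$ and its *rivals*. The agent's value for action $i$ after selecting it $k$ times is $v_i^k$. An *instance* consists of a horizon $R$, a budget $B>0$, and a probability distribution over the table $(v_i^k)$. We write $u_k=v_g^{k-1}$ for the target's value at the moment of its $k$-th selection.

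In each round the principal offers a non-negative incentive on each action, no larger than the remaining budget. The agent selects an action that maximizes value plus incentive. Ties go to the target, and otherwise follow a fixed order. Only the incentive on the selected action is paid. An *online policy* observes the selections and nothing else.

**Problem 1 (Induce-Multi).** *Maximize the expected number of selections of $g$ in $R$ rounds.*

Let OFF be the largest number of selections achievable with budget $B$ and knowledge of the realized table. We use the name of a policy also for the number of selections that it obtains. A policy $\pi$ is *$\rho$-competitive* on a class of instances if $\mathbb E[\mathrm{OFF}]\le\rho\,\mathbb E[\pi]$ on each of them.

**Definition 1.** *An agent is* averaging *if*
$$u_k=\frac{r_1+\dots+r_k}{k}+d_k,$$
*where the $r_k$ are i.i.d. real random variables, independent of the rivals' values, and the $d_k$ are constants such that $kd_k$ is concave on $\{0,1,\dots,R\}$.*

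As in the case study of [1], the agent starts with one sample $r_1$. No moments are assumed. The definition covers:

- the greedy learner, $d_k=0$;
- UCB with a known horizon, $d_k=c/\sqrt k$;
- a variance bonus, $d_k=c/k$;
- satiation, $d_k=-c\ln k$.

Here $c\ge0$. The rivals may be learners too, or may follow sequences fixed by an adversary. The impossibility proof in [1] uses a constant target, so the ratio must grow with $R$ even within this class.

## 3. INCENTIVES WITHOUT A MODEL

### 3.1 The harmonic policy

To obtain $m$ selections, the principal can allow at most $R-m$ selections of rivals. The relevant threshold is therefore
$$\theta_m=\min\Big\{\max_{i\ne g}v_i^{k_i}\ :\ \sum_{i\ne g}k_i\le R-m\Big\},$$
which is nondecreasing in $m$.

**Lemma 1.** *Let $1\le m\le R$.*

*(a) If $\mathrm{OFF}\ge m$, then $\sum_{k\le m}(\theta_m-u_k)^+\le B$.*

*(b) Suppose a policy makes offers only on the target, and offers $a_k$ until its $k$-th selection occurs. If $u_k+a_k\ge\theta_m$ for all $k\le m$, then it obtains at least $m$ selections.*

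*Proof.* In (a), rivals are selected at most $R-m$ times. So in every round some rival has value at least $\theta_m$, and the $k$-th selection costs at least $(\theta_m-u_k)^+$.

For (b), let $(k_i)$ attain $\theta_m$. Before the $m$-th selection of the target, a rival $i$ that has been selected $k_i$ times is not selected again. Rivals thus take at most $R-m$ rounds before that selection. □

**Definition 2.** *The policy $\mathrm{HARM}(b)$ offers $b/k$ on the target until its $k$-th selection occurs, for $k=1,2,\dots$. The policy $\mathrm{FIRST}$ offers $B$ on the target until it is selected once. Neither makes offers on rivals.*

$\mathrm{HARM}(b)$ spends at most $bH_R$. Under it, an averaging agent acts as though $b$ had been added to its first reward. FIRST is the policy of [1] for inducing a single selection.

**Theorem 1.** *There is an absolute constant $C$ such that, for every averaging agent:*

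*(a) $\mathbb E[\mathrm{OFF}]\le C\,\mathbb E[\mathrm{HARM}(B)]$;*

*(b) $\mathbb E[\mathrm{OFF}]\le C\lceil B/b\rceil\,\big(\mathbb E[\mathrm{HARM}(b)]+\mathbb E[\mathrm{FIRST}]\big)$ for $0<b\le B$.*

*In particular, tossing a fair coin between $\mathrm{FIRST}$ and $\mathrm{HARM}(B/H_R)$ respects the budget $B$ and is $O(\log R)$-competitive. With budget $\alpha B$, where $1\le\alpha\le H_R$, using $\mathrm{HARM}(\alpha B/H_R)$ instead gives ratio $O(H_R/\alpha)$.*

### 3.2 A first-passage inequality

Fix a threshold $\theta$ and put $Y_k=k(\theta-u_k)$. This is a random walk with nondecreasing drift. The clairvoyant principal can continue while $\sum_kY_k^+/k\le B$, whereas $\mathrm{HARM}(B)$ can continue while $\max_kY_k\le B$.

On a given path these conditions are very different. A brief, late spike costs the clairvoyant almost nothing, but may stop the harmonic policy for good. For i.i.d. integrable steps, the Kac–Spitzer formula $\mathbb E\max_{k\le m}Y_k^+=\sum_{k\le m}\mathbb E Y_k^+/k$ suggests that the two are nevertheless comparable. Equality of means is not enough, because most of the principal's payoff may come from the rare paths that stay low for a long time. The following lemma provides what we need.

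**Lemma 2 (First-passage lemma).** *Let $\xi_1,\dots,\xi_m$ be i.i.d. real random variables, and let $\mu_1\le\dots\le\mu_m$ be constants. Put $Y_k=\sum_{i\le k}(\xi_i+\mu_i)$ for $k\le m$, and $Y_{m+1}=+\infty$. For $B>0$ let*
$$\sigma=\min\Big\{k\ge1:\sum_{i\le k}\frac{Y_i^+}{i}>B\Big\},\qquad \tau=\min\{k\ge1:Y_k>B\}.$$
*Then $\mathbb E\sigma^2\le C\,\mathbb E\tau^2$ and $\mathbb E(\sigma-1)^2\le C\,\mathbb E(\tau-1)^2$, for an absolute constant $C$.*

The proof is in Appendix A.1. We need second moments because the threshold depends on $m$: first moments would lose another logarithm in the sum over $m$ below.

*Proof of Theorem 1.* Condition on the rivals' values, which fixes every $\theta_m$. Let $Q_b$ be the largest $m\le R$ such that $u_k+b/k\ge\theta_m$ for all $k\le m$, or $0$ if there is none. By Lemma 1(b), $\mathrm{HARM}(b)\ge Q_b$.

For each $m$, the walk $Y_k=k(\theta_m-u_k)$, $k\le m$, has the form required by Lemma 2. Its steps are given by $\xi_k=\theta_m-r_k$ and $\mu_k=(k-1)d_{k-1}-kd_k$. Let $\tau^m(b)$ be its first passage time over $b$. Since the thresholds are nondecreasing,
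$$\tau^m(b)-1\le\min(Q_b,m),\qquad\text{and}\qquad Q_b\ge m\iff\tau^m(b)=m+1.\tag{1}$$

By Lemma 1(a), $\mathrm{OFF}\ge m$ implies $\sigma-1=m$. Markov's inequality, Lemma 2 and (1) give
$$\Pr[\mathrm{OFF}\ge m]\le C\,\frac{\mathbb E\min(Q_B,m)^2}{m^2}.$$
For every integer $q\ge0$ we have $\sum_{m\ge1}\min(q,m)^2/m^2\le2q$. Hence $\mathbb E[\mathrm{OFF}]\le2C\,\mathbb EQ_B$, which proves (a).

For (b), let $\ell=\lceil B/b\rceil$ and fix $m$. Consider $\ell$ successive passages of the walk, each ending when it has risen by more than $b$ since that passage began. Passages after time $m+1$ have length zero. Their total length is at least $\tau^m(B)$.

The first has length at most $Q_b+1$. The drift is nondecreasing, so each later length, given the past, is stochastically dominated by $\tau^m(b)$, and hence by $Q_b+1$. The event $Q_B\ge1$ depends only on $r_1$. So if $Q^{(2)},\dots,Q^{(\ell)}$ are fresh independent copies of $Q_b$, then
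$$\Pr[Q_B\ge m]\le\Pr\Big[Q_B\ge1,\ \ Q_b+\sum_{i=2}^{\ell}(Q^{(i)}+1)\ge m\Big].$$
Summing over $m$ gives $\mathbb EQ_B\le\ell\,(\mathbb EQ_b+\Pr[Q_B\ge1])$. By Lemma 1(b), FIRST obtains a selection whenever $Q_B\ge1$. □

### 3.3 Bayesian learners

Posterior means in the Beta–Bernoulli and Gaussian models are averages that also include a prior. A pessimistic prior breaks the concavity in Definition 1, but part (a) survives with a larger payment.

**Corollary 1.** *Suppose $u_1$ is a constant, $w\ge1$, and*
$$u_k=\frac{wu_1+r_1+\dots+r_{k-1}}{w+k-1}.$$
*Suppose that, given a hidden parameter, the $r_k$ are i.i.d. and independent of the rivals' values. Then $\mathbb E[\mathrm{OFF}]\le C\,\mathbb E[\mathrm{HARM}((2w+1)B)]$ for an absolute constant $C$.*

*Proof.* Condition on the parameter and the rivals. Fix $m$ and let $b=(2w+1)B$. Put
$$W_j=(w+j)(\theta_m-u_{j+1})=W_0+\sum_{i\le j}(\theta_m-r_i).$$
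If $W_0>wB$, then $\mathrm{OFF}<m$. Otherwise apply Lemma 2, with budget $(w+1)B$, to $Y_j=W_j-W_0^+$ for $1\le j\le m-1$. Here $\mu_1\le0$ and all other drifts are zero.

Since $w+j\le(w+1)j$, the event $\mathrm{OFF}\ge m$ implies $\sigma=m$. For $0\le j<\tau$ we have $W_j\le b$, so $\theta_m-u_{j+1}\le b/(j+1)$. Thus $\tau\le\min(Q_b,m)$, and we sum over $m$ as before. □

## 4. INCENTIVES WITH A KNOWN MODEL

Now suppose that the principal knows the distribution of the table, but still sees only the selections.

### 4.1 Competing with the offline optimum

**Theorem 2.** *Let $B=1$. Let the target have constant value $0$, and let a single rival be valued by the average of i.i.d. uniform $[0,1]$ rewards, starting from one sample. Then $\mathbb E[\mathrm{OFF}]\ge H_R$, while every online policy with budget $\alpha$ obtains at most $10\alpha$ selections in expectation.*

*Proof.* Let $U$ be the rival's initial value. Then $\mathrm{OFF}\ge m$ whenever $U\le1/m$, which gives the first claim.

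It suffices to consider deterministic policies. Let $p_1,p_2,\dots$ be the offers on the target along the history in which it is always selected, so that $\sum_kp_k\le\alpha$. The $k$-th selection along this history requires $U\le p_k$. So at most $\alpha$ selections are expected before the rival is first chosen.

Each later selection costs at least $A=\inf_{j\ge2}A_j$, where $A_j$ is the average of the first $j$ rewards. We have $\Pr[A_j\le z]\le(jz)^j/j!\le(ez)^j$. Therefore $\Pr[A<z]\le2e^2z^2$ for $z\le1/(2e)$, and integration gives $\mathbb E[1/A]\le3e$. The total is at most $(1+3e)\alpha<10\alpha$. □

Thus Theorem 1 is tight for every $1\le\alpha\le H_R$.

### 4.2 Competing with the best online policy

The gap in Theorem 2 comes from information that no online policy has. We therefore turn to the weaker benchmark.

**Problem 2 (Known-Model).** *The input lists a finite Markov chain for each action, with rational probabilities and values, together with $B$ and with $R$ in unary. The chains are independent, and each moves when its action is selected. Compute $V^*$, the supremum of the expected number of target selections over online policies.*

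**Theorem 3.** *It is PSPACE-hard to approximate $V^*$:*

*(a) within a factor $(\ln R)/4$, even with three actions and a target of constant value;*

*(b) within a factor $R^{1-\epsilon}$, for any fixed $0<\epsilon<1$, even with two actions.*

*Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no randomized polynomial-time policy attains either factor.*

The proof is in Appendix A.2. The idea is that the agent's early choices encode a secret that determines its later prices, and that decoding the secret requires winning a PSPACE-hard game.

The agents in (a) are averaging, and $V^*\le\mathbb E[\mathrm{OFF}]$. So on this class, the policy of Theorem 1 has the best approximation ratio achievable in polynomial time, up to a constant factor, although it never reads the model.

## 5. DISCUSSION

Table 1 collects the results.

| Target | Ratio to the offline optimum | Polynomial-time ratio to the best online policy |
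|---|---|---|
| Averaging | $\Theta(\log R)$, with or without the model (Thms 1, 2) | $\Theta(\log R)$ (Thms 1, 3a) |
| Arbitrary Markov chain | Unbounded [1] | No $R^{1-\epsilon}$ (Thm 3b) |

*Table 1: Guarantees under an across-period budget. Lower bounds in the last column assume $\mathrm{PSPACE}\ne\mathrm{BPP}$.*

What helps the principal is that the agent's opinion of the target is an average of independent experiences. A model may still be valuable on particular instances, but it does not change the order of the worst-case guarantee.

Several questions remain. The constant in Lemma 2 is large, and we have not optimized it. The rivals in Theorem 3(a) are general Markov chains, so a better approximation to $V^*$ may be possible when every action is valued by an average. Finally, Corollary 1 needs a budget of $(2w+1)H_RB$, and we do not know the best guarantee for well-specified Bayesian learners at budget $B$.

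## APPENDIX

## A. PROOFS

### A.1 Proof of Lemma 2

Throughout, $C$ is an absolute constant that may change from line to line. We use three classical facts.

- **Esseen [3].** If $\xi,\xi',\xi_1,\dots,\xi_j$ are i.i.d., then $\xi_1+\dots+\xi_j$ lies in any given interval of length $a$ with probability at most $C\big(j\,\mathbb E\min(1,|\xi-\xi'|^2/a^2)\big)^{-1/2}$.
- **Hájek–Rényi [6].** If $M_k$ are the partial sums of i.i.d. centered variables of variance $v$, and $0<c_1\le c_2\le\cdots$, then $\Pr[\exists k\le j:|M_k|\ge c_k]\le\sum_{k\le j}v/c_k^2$. For constant $c_k$ this is Kolmogorov's inequality.
- **Harris [7].** Two bounded nonincreasing functions of independent real variables have non-negative covariance.

Rescale so that $B=1$, and write $X_k=\xi_k+\mu_k$. For $0\le t\le m$ and real $y$, define
$$\tau_t(y)=\min\{k\ge1:Y_{t+k}-Y_t>y\},\qquad F_t(y)=\mathbb E\,\tau_t(y)^2,$$
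and let $\tau(y)=\tau_0(y)$. These have three properties.

**(P1)** $F_t(y)$ is nondecreasing in $y$ and nonincreasing in $t$. Indeed, a later start has larger drifts and reaches time $m+1$ sooner.

**(P2)** $F_t(cy)\le\lceil c\rceil^2F_t(y)$ for $y\ge0$ and $c>0$. To see this, bound $\tau_t(cy)$ by $\lceil c\rceil$ successive passages over $y$, and apply (P1) and Minkowski's inequality.

**(P3)** For every stopping time $\nu$,
$$\mathbb E\big[\mathbf 1\{\nu<\sigma,\ Y_\nu\le0\}\,F_\nu(-Y_\nu)\big]\le\mathbb E\sigma^2.$$
This holds because the sum defining $\sigma$ cannot grow until the walk is positive again.

Put $\Lambda=\mathbb E\sigma^2+F_0(1)$. The central estimate concerns
$$G_x=\big(\min(\sigma,\tau(2x))-\tau(x)\big)^+,$$
the time for which the clairvoyant survives while the running maximum lies in $(x,2x]$.

**Lemma 3.** *For all $x$ larger than an absolute constant, $\mathbb EG_x^2\le Cx^{-1/20}\Lambda$.*

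We first deduce Lemma 2. We have $\sigma\le\tau(x)+\sum_{j\ge0}G_{2^jx}$. Minkowski's inequality and (P2) give
$$\|\sigma\|_2\le\lceil x\rceil\|\tau\|_2+Cx^{-1/40}\big(\|\sigma\|_2+\|\tau\|_2\big).$$
As $\sigma\le m+1$, taking $x$ to be a large constant proves $\mathbb E\sigma^2\le C\,\mathbb E\tau^2$.

If $\mathbb E\tau^2\ge2$, the second inequality follows from $\|\tau-1\|_2\ge(1-2^{-1/2})\|\tau\|_2$. Suppose instead that $F_0(1)=\mathbb E\tau^2<2$. Note that $\sigma>1$ if and only if $\tau>1$. On $\{\tau\le m\}$,
$$\frac{Y_{\tau+i}^+}{\tau+i}\ge\frac{(Y_{\tau+i}-Y_\tau)^+}{(\tau+1)\,i}.$$
Apply the first inequality to the walk restarted at $\tau$, with budget $\tau+1$. It shows that the conditional second moment of $(\sigma-\tau)^+$ is at most $CF_\tau(\tau+1)\le2C(\tau+1)^2$. On $\{\tau=m+1\}$ we have $\sigma\le\tau$. Therefore
$$\mathbb E(\sigma-1)^2\le C\,\mathbb E[\tau^2;\tau>1]\le4C\,\mathbb E(\tau-1)^2.\qquad\square$$

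*Proof of Lemma 3.* Write $G=G_x$, $t=\tau(x)$ and $s=\lfloor5t/x\rfloor$. If $G>0$, then $t<\sigma$, so $x<t\le m$ and $4t/x\le s\le t$. The event $0<G\le s$ contributes at most $25x^{-2}\Lambda$ to $\mathbb EG^2$.

If $G>s$, then $t+s<\sigma$, and
$$Y_k\le x/2\quad\text{for some }k\in(t,t+s].\tag{2}$$
Otherwise these $s$ steps alone would add more than $s(x/2)/(2t)\ge1$ to the sum defining $\sigma$.

Let $a=x/100$ and $\eta_k=\max(-a,\min(a,\xi_k))$. Moving a constant from all the $\mu_k$ to all the $\xi_k$ leaves the walk unchanged. By continuity, we may therefore assume $\mathbb E\eta_k=0$. Put
$$\kappa=\mathbb E\eta_1^2/a^2\le1,\qquad M_k=\eta_1+\dots+\eta_k,$$
so that $\Pr[|\xi_k|>a]\le\kappa$.

If $\kappa=0$, the walk is convex and (2) is impossible. Otherwise set $T=\lceil x^{1/10}/\kappa\rceil$, so that $x^{1/10}\le\kappa T\le2x^{1/10}$. Since $|\eta_1-\eta_2|\le2\min(a,|\xi_1-\xi_2|)$, the expectation in Esseen's bound is at least $\kappa/2$. Consequently, for any interval $I$ of length at most $4x$,
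$$\Pr[Y_{i+j}-Y_i\in I]\le C(j\kappa)^{-1/2}.\tag{3}$$

We split the event $G>s$ into three cases. In the first, the passage is late enough for the noise to have spread the walk out. In the other two it is early, and the fall (2) is due to noise or to drift.

**Case 1: $t>3T$.** We may assume $3T<m$. Let
$$\mathcal E=\{\sigma>T,\ \tau(x)>T\},\qquad Z_1=Y_{2T}-Y_T,\qquad Z_2=Y_{3T}-Y_{2T},$$
and let $\psi(y)=\tau_{3T}(y)$. The random function $\psi$ is nondecreasing and independent of the first $3T$ steps. In this case $\mathcal E$ holds, and
$$G\le D:=\psi(2x-Y_{3T})-\psi(x-Y_{3T}).$$

Condition on the first $2T$ steps and on $\psi$, and put $c=2x-Y_T-2Z_1$. For an integer $i\ge0$, the event $Z_2-Z_1\in[ix,(i+1)x)$ has probability at most $Cx^{-1/20}$, by (3). On that event,
$$D\le\psi(c-ix)-\psi(c-(i+2)x).$$
These differences are each at most $\psi(c)$, and they sum to at most $2\psi(c)$. So the conditional expectation of $D^2\mathbf 1\{Z_2\ge Z_1\}$ is at most $Cx^{-1/20}\psi(c)^2$. The same argument applies with the two blocks exchanged.

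Let $f(y)=\mathbf 1\{y\le0\}F_T(-y)$, a nonincreasing function. Since $c\le5\max(x,-Y_T,-Z_1)$, properties (P1) and (P2) bound the contribution of this case by
$$Cx^{-1/20}\ \mathbb E\big[\mathbf 1_{\mathcal E}\big(f(Y_T)+f(Z_1)+f(Z_2)+F_T(x)\big)\big].$$
We show that each of the four terms has expectation at most $C\Lambda$.

For $f(Y_T)$ this is (P3). Each $Z_i$ is independent of $\mathcal E$ and stochastically larger than $Y_T$. The indicator of $\sigma>T$ is nonincreasing in the steps, so Harris's inequality gives
$$\mathbb E[\mathbf 1_{\mathcal E}f(Z_i)]\le\Pr[\sigma>T]\,\mathbb Ef(Y_T)\le\mathbb E[\mathbf 1\{\sigma>T\}f(Y_T)]\le\Lambda.$$

For the last term, consider first the part of $\mathcal E$ on which the walk reaches $(-\infty,-x]$ by time $T$. It contributes at most $\Lambda$, by (P1) and by (P3) at the first such time. On the rest of $\mathcal E$, we have $|Y_k|\le x$ for all $k\le T$. Cut time into blocks of length $\lceil C/\kappa\rceil$. By (3), each block's increment lies in $[-2x,2x]$ with probability at most $1/2$. The remaining event thus has probability at most $2^{1-x^{1/10}/C}$, while $F_T(x)\le\lceil x\rceil^2\Lambda$.

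Case 1 therefore contributes at most $Cx^{-1/20}\Lambda$.

**Case 2: $t\le3T$ and $\mu_{t+1}\ge-x^2/(20t)$.** Here the negative parts $\mu_k^-$ sum to at most $x/4$ over $k\in(t,t+s]$.

Call step $k\le m$ a *drop* if $\xi_k+\mu_k^+<-a$. A drop has probability at most $\kappa$ and satisfies $X_k<-a$. Every other step satisfies $X_k\ge\eta_k-\mu_k^-$.

Let $\nu$ be the first $k>t$ that is a drop or has $Y_k\le x/2$. By (2), the present case is contained in the event
$$\mathcal D=\{x<t\le3T,\ \ \mu_{t+1}\ge-x^2/(20t),\ \ \nu\le t+s,\ \ \nu<\sigma\},$$
which is determined at time $\nu$. Also $G\le s+\tau_\nu(2x-Y_\nu)$, and $s\le5\sigma/x$. So it suffices to bound $\mathbb E[\mathbf 1_{\mathcal D}F_\nu(2x-Y_\nu)]$.

*Suppose that $\nu$ is not a drop.* Then $Y_\nu\ge x/2-a-x/4\ge0$, so $F_\nu(2x-Y_\nu)\le Cx^2\Lambda$. Moreover $M_\nu-M_t<-x/4=-25a$. The steps of $M$ have size at most $a$, so $M$ must make four successive descents of at least $5a$ within $s\le15T/x$ steps. By Kolmogorov's inequality, each has conditional probability at most $s\kappa/25\le2x^{-9/10}$. The contribution is at most $Cx^{2-18/5}\Lambda$.

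*Suppose that $\nu$ is a drop.* In what follows, $k$ ranges over $1,\dots,\min(6T,m)$. Define
$$\Gamma_k=\mathbb E\big[\mathbf 1\{k\text{ is a drop}\}\,F_k(-X_k/2)\big].$$
This is nonincreasing in $k$, by (P1) and the monotonicity of $\mu_k$. Call a step $k\le\sigma$ *high* if $Y_{k-1}>a/2$, and *low* otherwise. Both events are determined before step $k$.

The step $\nu$ is high, and $2x-Y_\nu\le3x/2-X_\nu\le302(-X_\nu/2)$. By (P2), the contribution is at most $C\sum_k\Pr[k\text{ high}]\,\Gamma_k$.

For $j\le\sigma$, each high step among the first $j$ accounts for more than $a/(2j)$ of the sum $\sum_{i<\sigma}Y_i^+/i\le1$. So at most $2j/a$ of these steps are high, and at least $j/2$ are low. Summation by parts gives
$$\sum_k\Pr[k\text{ high}]\,\Gamma_k\le\frac4a\sum_k\Pr[k\text{ low}]\,\Gamma_k.\tag{4}$$

Let $\beta$ be the first low step that is a drop, and put $p_k=\Pr[k\text{ low},\ \beta\ge k]$. When $\beta$ exists, $Y_\beta\le a/2+X_\beta\le X_\beta/2<0$, and hence $\beta<\sigma$. Thus (P3) gives $\sum_kp_k\Gamma_k\le\Lambda$. Furthermore,
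$$\Pr[k\text{ low}]\le p_k+\Pr[\beta<k]\le p_k+\kappa\sum_{j<k}p_j.$$
Since $\Gamma_k$ is nonincreasing, the right side of (4) is at most $(4/a)(1+6\kappa T)\Lambda$.

Case 2 therefore contributes at most $Cx^{-9/10}\Lambda$.

**Case 3: $t\le3T$ and $\mu_{t+1}<-x^2/(20t)$.** Consider the integers $j$ with $x<j\le\min(3T,m-1)$ and $\mu_{j+1}<-x^2/(20j)$. If there are none, this case is empty. Otherwise let $t_0$ and $t_1$ be the smallest and the largest. Since $G>0$ implies $Y_t\le2x$ and $G\le\tau_t(x)$, the contribution is at most
$$\Pr[t\le t_1,\ Y_t\le2x]\cdot F_{t_0}(x).\tag{5}$$

Put $\rho=x^2/(60T)$, so that $\mu_k\le-\rho$ for all $k\le t_1+1$. Call step $k$ a *jump* if $\xi_k>a$. Every other step satisfies $\xi_k\le\eta_k$. For $z>0$, the Hájek–Rényi inequality gives
$$\Pr[\exists k:\ M_k\ge z+\rho k/2]\le\frac{2\kappa a^2}{\rho z}\le\frac{x^{1/10}}{40z}.\tag{6}$$

*The second factor of (5).* Let $\rho_0=x^2/(20t_0)\ge\rho$, and let $j_0=\lceil2x/\rho_0\rceil\le41t_0/x\le t_0$. The first $j_0$ drifts are at most $-\rho_0$. A jump occurs among these steps with probability at most $\kappa j_0\le Cx^{-9/10}$.

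Apply (6) with $z=x^{1/10}$. With probability at least $1/2$, we have $Y_k\le z-\rho_0k/2$ for all $k\le j_0$. On this event the walk has not passed $z$, and $Y_{j_0}\le z-x$. Hence $F_0(z)\ge F_{j_0}(x)/2\ge F_{t_0}(x)/2$. By (P2),
$$F_{t_0}(x)\le Cx^{1/5}\Lambda.$$

*The first factor of (5).* By (6) with $z=x$, the probability that $t\le t_1$ with no jump up to time $t$ is at most $x^{-9/10}$. Let $h=x^{5/4}$. By Kolmogorov's inequality, $\max_{k\le t_1}|M_k|>h$ has probability at most $Cx^{-2/5}$.

Outside these two events, the last jump $j\le t$ satisfies $Y_t-Y_j\le2h$. It therefore lands in $I=[x-2h,2x]$, an interval of length at most $3h$. Put $V_j=Y_{j-1}+\mu_j$ and $\mathcal A_j=\{\max_{i<j}|M_i|\le h\}$. Both are independent of $\xi_j$. So the probability of such a jump is at most
$$\int_{y>a}\mathbb E\,\#\{j\le t_1:\ \mathcal A_j\text{ holds},\ V_j\in I-y\}\ \Pr[\xi_1\in dy].\tag{7}$$

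Suppose $j<j'$ are both counted, and none of the steps $j,\dots,j'-1$ is a jump. Then $-3h\le V_{j'}-V_j\le2h-\rho(j'-j)$, so $j'-j\le5h/\rho$. The count is thus at most $1+5h/\rho$ times one plus the number of jumps up to $t_1$. We have $h/\rho=60Tx^{-3/4}\ge1$, because $3T>x$. So (7) is at most
$$\kappa\,(1+3\kappa T)\cdot6h/\rho\le Cx^{-11/20}.$$

The first factor of (5) is therefore at most $Cx^{-2/5}$, and Case 3 contributes at most $Cx^{-1/5}\Lambda$. Adding the three cases proves Lemma 3. □

### A.2 Proof of Theorem 3

Consider a CNF formula with $L$ clauses and $N$ ordered variables, where no clause contains complementary literals. The variables are set in order, each either by a player or by a fair public coin. It is PSPACE-hard to distinguish the following cases.

- **Yes:** the player can satisfy the formula with probability $1$.
- **No:** every strategy satisfies it with probability at most $1/2$.

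This follows from the public-coin protocols with perfect completeness for PSPACE [16]. The player's variables are the prover's messages, followed by the gate values of the verifier's circuit.

A *reader* of a hidden sequence $y_1,y_2,\ldots\in\{-1,0,1\}$ proceeds in order. For each term it adaptively chooses one of the tests "$y_s=1$?" and "$y_s=-1$?", and sees the answer.

**Lemma 4.** *Given the formula, an integer $J\ge2$, and a distribution for a secret $j\in\{1,\dots,J\}$, one can construct a Markov chain of size polynomial in $J,L,N$ that remembers $j$ and emits $S=O(LN\log^2(JL))$ terms, with the following properties.*

*(a) In the Yes case, some reader always determines $j$.*

*(b) In the No case, for every reader, the distributions of the answers under any two secrets are within total variation distance $1/(2J)$.*

*Proof.* We first encode one bit by $N$ terms, one for each variable. For bit $1$, choose a uniformly random clause. For bit $0$, use the empty clause.

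- At a player's variable, emit $1$ if it occurs positively in the chosen clause, $-1$ if it occurs negatively, and $0$ otherwise.
- At a coin's variable, emit its truth value as $\pm1$. This value falsifies the literal if the variable occurs in the clause, and is uniform otherwise.

Either test reveals a coin's variable. At a player's variable, interpret the test "$y=1$?" as setting it to true, and the other test as setting it to false. Call a positive answer there an *alarm*. Bit $0$ never raises an alarm. Bit $1$ raises one exactly when the resulting assignment satisfies the chosen clause. So in the Yes case, a winning strategy recovers the bit.

In the No case, fix a deterministic reader. Its behavior in the absence of alarms is a strategy for the player. For at least half of the coin sequences, this strategy falsifies some clause. The corresponding alarm-free transcript is at least $1/L$ times as likely under bit $1$ as under bit $0$. Hence the two transcript distributions are at distance at most $1-1/(2L)$.

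Now write $j-1$ with $\lambda=\lceil\log_2J\rceil$ bits. Split each bit into $q=\lceil2L\ln(2J\lambda)\rceil$ shares, uniform subject to having that bit as their parity. Encode the shares in turn, so that $S=\lambda qN$. Part (a) is immediate.

For (b), consider the $q$ shares of one bit. Let $P_0^i,P_1^i$ be the probabilities of the answers for share $i$ under its two values, given the earlier answers. The probabilities of a transcript under the two parities differ by $2^{1-q}\prod_i(P_0^i-P_1^i)$. Summing absolute values, starting from the last share, bounds the distance by
$$\big(1-1/(2L)\big)^q\le1/(2J\lambda).$$
Changing the bits one at a time proves (b). The chain needs to store only $j$, its position, a running parity, the current clause and the current term. □

**Implementing the reader.** Let $R=2J$ and $\delta=1/(4JS)$. We use two actions, a *sender* and a *reference*. After $s-1$ selections, for $1\le s\le S$, the reference has value $5(S-s+1)$ and the sender has value $5(S-s+1)+2\delta y_s$.

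In both constructions below, $B\le2$, each of these actions has value at most $1$ after $S$ selections, and any third action has value $0$. The gaps between successive levels exceed the budget. So under every policy, rounds $2s-1$ and $2s$ consist of one selection of the sender and one of the reference.

Their order reveals the result of comparing $y_s$ with a threshold set by the offers. This is either uninformative or equivalent to one of the two tests. Conversely, either test can be made by offering $\delta$ on one of the two actions. Thus any reader can be implemented at total cost at most $S\delta=1/(4J)$.

In the No case, replace the secret used in the first $2S$ rounds by a fixed one, keeping the true $j$ afterwards. By Lemma 4(b), this changes a policy's expected payoff by at most $R/(2J)=1$. We call the modified policy *uninformed*, since its first $2S$ rounds are independent of $j$.

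We take $J$ to be a sufficiently large polynomial in $L$ and $N$. It is then large enough that $2S\le J$ and, in part (b), $S+4\le R^\epsilon/4$.

**Part (a).** The target is a third action of constant value $0$, and $B=2$. The secret satisfies $\Pr[j\ge i]=1/i$ for $1\le i\le J$. After $S$ selections, the reference has value $-5$ forever. The sender then has value $1/j$, and after one further selection it has value $5$ forever.

In the Yes case, the principal learns $j$ and offers $1/j$ on the target for $j$ rounds. So $V^*\ge\mathbb Ej=H_J\ge\ln(R/2)$.

For an uninformed policy, the first refusal after round $2S$ ends all selections of the target. Fix its randomness and its first $2S$ rounds. The offers $p_k$ along the accepting history sum to at most $2$, and $\Pr[1/j\le p_k]\le p_k$. So it obtains at most $2$ selections in expectation, and $V^*\le3$ in the No case. For large $R$, a $(\ln R)/4$-approximation distinguishes the cases.

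**Part (b).** The target is the sender, $j$ is uniform, and $B=1+1/(2J)$. After $S$ selections, the target's values are $-j/J$, then $-(1-j/J)$, and then $0$ forever. The reference has value $0$, and after one further selection it has value $5$ forever.

In the Yes case, the principal learns $j$, pays $j/J$ and then $1-j/J$, and obtains every round after round $2S$. So $V^*\ge J=R/2$.

An uninformed policy obtains more than $S+1$ selections only if its first two offers $p,p'$ after round $2S$ are both accepted. Along the accepting history, these offers are independent of $j$ and satisfy $p+p'\le B$. Acceptance requires $j/J\in[1-p',p]$, an interval of length at most $1/(2J)$. This has probability at most $1/J$. So in the No case,
$$V^*\le S+1+R/J+1=S+4\le R^\epsilon/4,$$
and an $R^{1-\epsilon}$-approximation distinguishes the cases.

In both parts, a policy with the stated ratio earns more in the Yes case than any policy earns in the No case, by a constant factor. Payoffs are at most $R$, so polynomially many simulations detect the difference. A randomized polynomial-time policy with either ratio would therefore place PSPACE in BPP. □
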